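# Extracting Common Components Through an Almost Empty Graph: A Sharp Threshold and a Jump-Diffusion Limit for ADM+

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADM+ algorithm of Weiss, Wu and Talmon extracts the information common to two views when the second view is available only for $M$ anchor samples. The second view enters through a graph on the anchors, whose mean degree is of order $\kappa=M\epsilon_2^{d_2/2}$, where $\epsilon_2$ is its kernel scale and $d_2$ its dimension. We ask how sparse this graph can be. It need not be connected or have a giant component, and almost all of its vertices may be isolated. Provided the first view is well sampled, ADM+ removes the nuisance variable from all of its leading coordinates if and only if $\kappa/\epsilon_1\to\infty$, where $\epsilon_1\to0$ is the kernel scale of the *first* view. At the critical scale, the singular values and vectors converge to the eigenpairs of an explicit jump-diffusion operator. This operator interpolates between single-view diffusion and nonparametric canonical correlation analysis. The limit theorem covers every order of magnitude of $\kappa$ and every joint law of the views with smooth positive marginals. For product manifolds it gives the critical number of anchors, with its exact constant, in terms of the strength of the common component.

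## 1 Introduction

Two sensors that observe the same system record some common information, and each also records nuisance variables of its own. Alternating Diffusion Maps (ADM) (Lederman & Talmon, 2018) isolates the common part by diffusing in turn on two graphs, one for each view. Weiss et al. (2026) introduced ADM+ for data in which all $N$ samples have the first view and only $M$ anchors have the second. They derived an expansion of its continuous counterpart, and left open how the method depends on $M$ and on the strength of the common component.

The two graphs in ADM+ play unequal roles. The first involves all the samples and carries the embedding. The second is built from the anchors alone and serves as a filter. Its mean degree is of order

$$\kappa=M\epsilon_2^{d_2/2},$$

which is small when anchors are scarce or the second view has high dimension. Replacing its kernel sums by integrals presumes that $\kappa\to\infty$. This raises a question: *how sparse can the second graph become before ADM+ stops using it?* Single-view theory suggests either the connectivity scale $\kappa\asymp\log M$ or the percolation scale $\kappa\asymp1$.

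In this work, we show that the threshold is $\kappa\asymp\epsilon_1$, which tends to zero. The reason is a mismatch of step sizes. A diffusion step in the first view changes a smooth function by $O(\epsilon_1)$. Two anchors that nearly coincide in the second view have nearly equal common variables, but typically very different first-view nuisance variables. Averaging over such a pair changes a function of the nuisance by an amount of order one. It is therefore enough for a fraction of the anchors much larger than $\epsilon_1$ to have a neighbor.

We prove three theorems. Theorem 1 identifies the spectral limit of ADM+ in every regime of $\kappa$, for an arbitrary dependence between the views. Theorem 2 shows that $\kappa/\epsilon_1\to\infty$ is necessary and sufficient for removing the nuisance, even when the nuisance variables are conditionally dependent. Theorem 3 identifies the resulting embedding of the common manifold and reveals a second threshold, $\kappa\asymp\epsilon_1/\epsilon_2$. Between the two thresholds, the second view removes the nuisance but its geometry leaves no trace in the limit.

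Sec. 2 discusses related work, Sec. 3 states the model, and Sec. 4 recalls the algorithm. Sec. 5 presents the theorems, Sec. 6 computes the critical number of anchors in an example, and Sec. 7 concludes. The proofs are in Appendices A–C.

## 2 Related Work

Talmon & Wu (2019) analyzed the continuous ADM operator in the presence of nuisance variables. Yeh et al. (2025), building on Shen & Wu (2022), gave a pointwise bias and variance analysis of a landmark version, in a model without nuisance variables. These analyses, like that of Weiss et al. (2026), describe graphs of growing degree. Ding & Wu (2024) and Ding et al. (2026) address a different difficulty, high-dimensional noise. For a single view, spectral convergence is known above the connectivity scale (Calder & García Trillos, 2022; Cheng & Wu, 2022), and on the giant cluster at large constant degree (Armstrong & Venkatraman, 2023). We are not aware of a convergence theorem for a diffusion embedding in which one of the graphs has vanishing degree.

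The mechanism has precedents elsewhere. A few random shortcuts change the low spectrum of a lattice (Monasson, 1999). The small side of a bipartite block model can be recovered when most vertices of the large side are isolated (Florescu & Perkins, 2016). Pairs that are close in one variable estimate conditional variances of another (Hsing, 1999; Azadkia & Chatterjee, 2021). Our dense limit is the classical maximal correlation problem (Breiman & Friedman, 1985), which underlies nonparametric canonical correlation analysis (NCCA) (Michaeli et al., 2016). Our critical limit resembles the Laplacian-regularized CCA of Blaschko et al. (2008), although ADM+ contains no explicit penalty.

The proofs use the variational approach to spectral convergence (Bourgain et al., 2001; García Trillos & Slepčev, 2018), a comparison with the heat kernel as in Cheng & Wu (2022), and the matrix Efron–Stein inequality of Paulin et al. (2016).

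## 3 Problem Formulation

For $\ell=1,2$, let $\mathcal M^{(\ell)}\subset\mathbb R^{q_\ell}$ be a compact smooth submanifold without boundary, of dimension $d_\ell\ge1$. Let $(\xi,\zeta)\in\mathcal M^{(1)}\times\mathcal M^{(2)}$ be a random pair whose marginals have smooth positive densities $\mu_1,\mu_2$. The joint law is otherwise arbitrary.

We observe $M$ independent copies $(\xi_i,\zeta_i)$, the anchors, and $N-M\ge0$ further independent copies $\xi_i$ of $\xi$. Thus the aligned and unaligned samples have the same first-view distribution. All limits are taken as $M\to\infty$, with $N\ge M$ arbitrary and

$$\epsilon_1\to0,\qquad \epsilon_2\to0,\qquad \frac{M\epsilon_1^{d_1/2+2}}{\log M}\to\infty. \tag{1}$$

The last condition says that the first view is well sampled. We impose no lower bound on $\epsilon_2$.

For statements about common components, we use the **hidden-variable model**

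$$\xi=f(X,Y),\qquad \zeta=g(X,Z).$$

Here $f:\mathcal M_X\times\mathcal M_Y\to\mathcal M^{(1)}$ and $g:\mathcal M_X\times\mathcal M_Z\to\mathcal M^{(2)}$ are diffeomorphisms, $\mathcal M_X$ and $\mathcal M_Y$ have positive dimension, and $(X,Y,Z)$ has a smooth positive density. We do not assume that $Y$ and $Z$ are independent given $X$. The nuisance left in a function $u$ on $\mathcal M^{(1)}$ is measured by

$$\operatorname{leak}(u)=\mathbb E\operatorname{Var}\big(u(\xi)\mid X\big).$$

## 4 Preliminaries

### 4.1 The ADM+ Algorithm

Let $k_\ell(s,s')=\exp(-|s-s'|^2/\epsilon_\ell)$. Form the $N\times M$ matrix $(k_1(\xi_i,\xi_l))$ and the $M\times M$ matrix $(k_2(\zeta_i,\zeta_l))$. Normalizing their columns to sum to one gives $\boldsymbol Q_1^+$ and $\widetilde{\boldsymbol Q}_2$.

Let $\sigma_j,\boldsymbol u_j,\boldsymbol v_j$ be the decreasing singular values and the left and right singular vectors of $\boldsymbol Q_1^+\widetilde{\boldsymbol Q}_2$. The ADM+ coordinates are $\sigma_j^t\boldsymbol u_j$ for $j=2,\dots,r+1$. When $N=M$, this is the SVD version of ADM. We put

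$$\theta_j=\frac NM\sigma_j^2,\qquad 
\hat u_j(s)=\frac{\sqrt N}{\sigma_j}\sum_{l=1}^M\frac{k_1(s,\xi_l)}{\sum_{i=1}^Nk_1(\xi_i,\xi_l)}\,(\widetilde{\boldsymbol Q}_2\boldsymbol v_j)_l .$$

Since $\hat u_j(\xi_i)=\sqrt N\boldsymbol u_j(i)$, the function $\hat u_j$ is the $j$-th coordinate, normalized and extended to the manifold.

### 4.2 Spectral Convergence

We write $\|\cdot\|$ for the $L^2(\mu_1)$ norm and for operator norms. For a closed semibounded quadratic form $\mathcal Q$, let $\lambda_1(\mathcal Q)\le\lambda_2(\mathcal Q)\le\cdots$ be its min–max values. If $\lambda_r<\lambda_{r+1}$, the first $r$ of them are eigenvalues, and we write $U_r$ for the span of their eigenfunctions.

**Definition 1.** *ADM+ converges to $\mathcal Q$ at scale $\alpha=\alpha_M$ if the following limits hold in probability.*

1. *For every $j$, $(1-\theta_j)/\alpha\to\lambda_j(\mathcal Q)$.*
2. *Whenever $\lambda_r(\mathcal Q)<\lambda_{r+1}(\mathcal Q)$, there are sample-dependent orthonormal bases $\phi_1,\dots,\phi_r$ of $U_r$ such that, for $j\le r$,*

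$$\|\hat u_j-\phi_j\|\to0,\qquad \frac1N\sum_{i=1}^N\big(\sqrt N\boldsymbol u_j(i)-\phi_j(\xi_i)\big)^2\to0 .$$

## 5 Theoretical Analysis

### 5.1 Continuous Operator Definitions

Let $\Delta=\operatorname{div}\nabla$, and let $dV$ be the volume measure.

**Definition 2.** *For a bounded weight $a$ on $\mathcal M^{(2)}$, define forms on $H^1(\mathcal M^{(1)})$ and on $L^2(\mu_1)$, respectively, by*

$$\mathcal E_1(u)=\int\Big(\frac12|\nabla u|^2+\frac{\Delta\mu_1}{4\mu_1}u^2\Big)d\mu_1,\qquad 
\mathcal V_a(u)=\mathbb E\big[a(\zeta)\operatorname{Var}(u(\xi)\mid\zeta)\big].$$

The form $\mathcal E_1$ is the first-view term in the expansion of Weiss et al. (2026), with the Gaussian constants restored. The form $\mathcal V_a$ is nonlocal, and its operator is

$$\mathcal J_au(s)=\mathbb E\big[a(\zeta)\big(u(s)-\mathbb E[u(\xi)\mid\zeta]\big)\,\big|\,\xi=s\big].$$

For $a\ge0$, the operator $-\mathcal J_a$ generates a jump process. A jump draws a second view compatible with the current point, with weight $a$, and then redraws the first view given the second. In the hidden-variable model, it keeps $X$ and resamples $Y$.

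**Definition 3.** *For $v\in\mathbb R^{d_2}$, let $k_v=e^{-|v|^2}$. With sums taken over a Poisson process of intensity $t$ on $\mathbb R^{d_2}$, define*

$$\psi(t)=1-\mathbb E\,\frac{1+\sum k_v^2}{(1+\sum k_v)^2},\qquad \psi(\infty)=1 .$$

*With $\eta$ denoting the Dirichlet eta function, define*

$$c_J=\int\frac{2k_v\,dv}{(1+k_v)^2}=2\pi^{d_2/2}\eta\big(\tfrac{d_2}2-1\big),\qquad 
c_D=\int\frac{v_1^2k_v\,dv}{(1+k_v)^2}=\tfrac12\pi^{d_2/2}\eta\big(\tfrac{d_2}2\big).$$

The closed forms follow by Abel summation of the power series in $k_v$. For $d_2=2$, we have $c_J=\pi$.

### 5.2 Main Theorem

**Theorem 1.** *Assume (1), and let $\kappa=M\epsilon_2^{d_2/2}$.*

*(a) If $\kappa/\epsilon_1\to\gamma\in[0,\infty)$, then ADM+ converges to $\mathcal E_1+\gamma c_J\mathcal V_{\mu_2}$ at scale $\epsilon_1$.*

*(b) If $\kappa/\epsilon_1\to\infty$ and $\kappa\to0$, then ADM+ converges to $c_J\mathcal V_{\mu_2}$ at scale $\kappa$.*

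*(c) If $\kappa\to\kappa_0\in(0,\infty]$, then ADM+ converges to $\mathcal V_{\psi(\kappa_0\mu_2)}$ at scale $1$.*

Every sequence satisfying (1) has a subsequence in one of these regimes. In (a) and (b), the expected fraction of anchors with a second-view neighbor within any fixed multiple of $\sqrt{\epsilon_2}$ is $O(\kappa)$, so the graph is almost empty.

For $\gamma=0$, the second view is ignored. For $0<\gamma<\infty$, the limit is a diffusion with jumps, together with the potential already present in $\mathcal E_1$. At the other end, the eigenfunctions of $\mathcal V_1$ are the canonical functions sought by NCCA. If $\mu_2$ is constant, all the forms in (b) and (c) are multiples of $\mathcal V_1$, so an almost empty graph yields the same limiting eigenproblem as a dense one.

When the two views determine each other, as in the geometric setting analyzed by Weiss et al. (2026), we have $\mathcal V_a=0$. The jump term is therefore invisible in that setting.

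### 5.3 Common Components

**Theorem 2.** *Assume (1) and the hidden-variable model. Then*

$$\operatorname{leak}(\hat u_j)\to0\ \text{ in probability for every }j\ge2
\quad\Longleftrightarrow\quad 
\frac{M\epsilon_2^{d_2/2}}{\epsilon_1}\to\infty .$$

*Moreover, suppose that $\kappa/\epsilon_1\to\gamma<\infty$ and that no eigenfunction of $\mathcal E_1$ depends on $X$ alone. Then each $\operatorname{leak}(\hat u_j)$ is bounded away from zero with probability tending to one.*

For example, take $\epsilon_1=\epsilon_2=\epsilon\to0$ and $d_2>d_1+6$. The single condition $M\gg\epsilon^{-(d_2-2)/2}$ then implies (1) and removes the nuisance. Merely covering the second manifold at the kernel's resolution takes on the order of $\epsilon^{-d_2/2}$ anchors.

In the hidden-variable model, the limit in Theorem 1(b) vanishes on every function of $X$. A finer scale determines which of these functions ADM+ selects. Define

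$$\mathcal E_2(m)=c_D\int_{\mathcal M^{(2)}}|\nabla m|^2\mu_2^2\,dV .$$

A function of $X$ can be regarded as a function on either view, so both $\mathcal E_1$ and $\mathcal E_2$ restrict to elliptic forms on $H^1(\mathcal M_X)$.

**Theorem 3.** *Assume (1) and the hidden-variable model. Suppose that*

$$\kappa\to0,\qquad \kappa/\epsilon_1\to\infty,\qquad \frac{\kappa\epsilon_2}{\epsilon_1+\kappa\epsilon_2}\to\beta\in[0,1].$$

*Then ADM+ converges at scale $\epsilon_1+\kappa\epsilon_2$ to $(1-\beta)\mathcal E_1+\beta\mathcal E_2$, with domain $H^1(\mathcal M_X)$.*

If $\epsilon_2=O(\epsilon_1)$, then $\beta=0$. The limit is then independent of $g$ and of the conditional law of $Z$.

## 6 Example: A Weak Common Component

Suppose that the views are the Riemannian products $\mathcal M_X\times\mathcal M_Y$ and $\mathcal M_X\times\mathcal M_Z$ of connected manifolds, and that $X,Y,Z$ are independent and uniform. Let $0=\lambda_1^X<\lambda_2^X\le\cdots$ be the eigenvalues of $-\Delta$ on $\mathcal M_X$, and define $\lambda_j^Y$ likewise. Shrinking the common manifold raises $\lambda_j^X$, which models a weak common component.

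**Corollary 1.** *Assume (1) and $\kappa/\epsilon_1\to\gamma<\infty$, and put*

$$\gamma_r=\frac{\operatorname{vol}(\mathcal M^{(2)})}{2c_J}\big(\lambda_{r+1}^X-\lambda_2^Y\big).$$

*If $\gamma>\gamma_r$, then $\sum_{j=2}^{r+1}\operatorname{leak}(\hat u_j)\to0$ in probability. If $\gamma<\gamma_r$, this sum is at least $1-o_P(1)$.*

As an idealization of the rotating characters of Weiss et al. (2026), take three circles with radii $R_X<R_Y$ and $R_Z$, and let $r=2$. The critical number of anchors is

$$M_*=2\pi R_XR_Z\Big(\frac1{R_X^2}-\frac1{R_Y^2}\Big)\frac{\epsilon_1}{\epsilon_2}.$$

If $M/M_*$ has a finite limit above one, $(\hat u_2,\hat u_3)$ converges to $\sqrt2(\cos X,\sin X)$ up to an orthogonal map. If the limit is below one, it converges in the same sense to $\sqrt2(\cos Y,\sin Y)$. The limiting embedding is a perfect circle on both sides of the threshold, so a thin ring does not certify that the common variable has been found.

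## 7 Conclusions

ADM+ can filter nuisance variables through a graph that is far below percolation. The second view starts to act when its degree reaches the kernel scale of the first view, and it acts through jumps. Its own geometry enters only at a larger degree.

Several questions remain. The threshold is sharp for the second view within the range (1), but we do not claim that the first-view condition in (1) is optimal. We have not treated anchors whose first-view distribution differs from that of the unaligned samples. Finally, our limits come without rates, which would require regularity assumptions on the joint law.

## A Single Operator Estimates

Throughout the proofs, $c,C>0$ denote constants independent of $M$, and $\bar\kappa=\min(\kappa,1)$.

**Lemma 1.** *On either manifold, of dimension $d$, let*

$$I_\epsilon h(s)=\epsilon^{-d/2}\int\Theta(|s-s'|^2/\epsilon)h(s')\,dV(s'),$$

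*and put $b_0=\int_{\mathbb R^d}\Theta(|v|^2)dv$ and $b_2=\int_{\mathbb R^d} v_1^2\Theta(|v|^2)dv$.*

*(a) If $|\Theta(t)|+|\Theta'(t)|\le Be^{-t}$, then $|I_\epsilon h-b_0h|\le CB\epsilon\|h\|_{C^2}$.*

*(b) Fix a smooth $h$ and a smooth $\Theta$ that decays exponentially together with its derivatives. Then, uniformly, $I_\epsilon h=b_0h+\frac\epsilon2b_2(\Delta h+\omega h)+O(\epsilon^2)$, where $\omega$ is smooth and independent of $h$.*

*Proof.* Part (b) is Lemma 8 of Coifman & Lafon (2006). For (a), points outside a fixed small ball about $s$ contribute an exponentially small amount. Inside the ball, use $|s-\exp_sv|^2=|v|^2+O(|v|^4)$ and $dV=(1+O(|v|^2))dv$. The linear Taylor term of $h$ is odd and integrates to zero. ∎

### A.1 The First View

Put $D=(\pi\epsilon_1)^{-d_1/2}$, $K=Dk_1$, and

$$\rho(s)=\int K(s,s')\,d\mu_1(s')\asymp1,\qquad Tu(s)=\frac1{\rho(s)}\int K(s,s')u(s')\,d\mu_1(s').$$

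Let $\Delta_\mu=\Delta+\nabla\log\mu_1\cdot\nabla$ and $\mathcal H(u)=\langle u,(I-e^{\epsilon_1\Delta_\mu/2})u\rangle$.

**Lemma 2.** *Uniformly in $u\in L^2(\mu_1)$,*

$$\|u\|^2-\|Tu\|^2=(1+o(1))\mathcal H(u)+\epsilon_1\int\frac{\Delta\mu_1}{4\mu_1}u^2d\mu_1+o(\epsilon_1)\|u\|^2, \tag{2}$$

$$\|u-Tu\|^2\le C\mathcal H(u)+o(\epsilon_1)\|u\|^2. \tag{3}$$

*Consequently:*

*(a) $\|T\|^2\le1+C\epsilon_1$, and $Tu\to u$ for every $u\in L^2(\mu_1)$.*

*(b) $(\|u\|^2-\|Tu\|^2)/\epsilon_1\to\mathcal E_1(u)$ for every $u\in H^1$.*

*(c) A bounded sequence $u_M$ with $\mathcal H(u_M)=O(\epsilon_1)$ is precompact in $L^2(\mu_1)$. If it converges to $u$, then $u\in H^1$ and $\liminf(\|u_M\|^2-\|Tu_M\|^2)/\epsilon_1\ge\mathcal E_1(u)$.*

*Proof.* With respect to $\mu_1$, the kernel of $T^*T$ is

$$H(s,s')=\int K(t,s)K(t,s')\rho(t)^{-2}d\mu_1(t).$$

Since $T1=1$,

$$\|u\|^2-\|Tu\|^2=\frac12\iint H(s,s')(u(s)-u(s'))^2d\mu_1d\mu_1+\int(1-T^*1)u^2d\mu_1 .$$

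Lemma 1(b) gives $\mu_1/\rho=1-\frac{\epsilon_1}4(\Delta\mu_1/\mu_1+\omega)+O(\epsilon_1^2)$. A second application gives $1-T^*1=\epsilon_1\Delta\mu_1/(4\mu_1)+O(\epsilon_1^2)$.

Let $H_0$ be the kernel of $e^{\epsilon_1\Delta_\mu/2}$ with respect to $\mu_1$. For $|s-s'|>\epsilon_1^{2/5}$, both $H$ and $H_0$ are $O(\epsilon_1^2)$. For $|s-s'|\le\epsilon_1^{2/5}$, both equal

$$(1+o(1))\,\mu_1(s)^{-1}(2\pi\epsilon_1)^{-d_1/2}e^{-|s-s'|^2/(2\epsilon_1)}+O(\epsilon_1^2).$$

For $H_0$, these statements follow from the uniform short-time heat expansion (Berline et al., 1992, Theorem 2.30). For $H$, the first follows from Gaussian decay. For the second, restrict to $|t-s|\le3\epsilon_1^{2/5}$, where squared distances agree with those in normal coordinates up to $o(\epsilon_1)$, and convolve two Gaussians.

Thus $H=(1+o(1))H_0+O(\epsilon_1^2)$. Since $\mathcal H(u)=\frac12\iint H_0(u(s)-u(s'))^2d\mu_1d\mu_1$, this proves (2). Jensen's inequality and $K/\rho\le CH_0+O(\epsilon_1^2)$ give (3).

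Finally, let $(\nu_l,e_l)$ be the eigenpairs of $-\Delta_\mu$, so that

$$\mathcal H(u)=\sum_l(1-e^{-\epsilon_1\nu_l/2})\langle u,e_l\rangle^2 .$$

Parts (a) and (b) follow from (2), (3) and dominated convergence. In (c), we have $\limsup_M\sum_{l\ge n}\langle u_M,e_l\rangle^2\le C/\nu_n$, which gives precompactness. Fatou's lemma gives the remaining claims. ∎

### A.2 The Second View

Let $P=\widetilde{\boldsymbol Q}_2^{\top}$, which is row stochastic. For a function $w$ on $\mathcal M^{(1)}$, put $m(s)=\mathbb E[w(\xi)\mid\zeta=s]$. We also write $w$ and $m$ for the vectors $(w(\xi_i))_{i\le M}$ and $(m(\zeta_i))_{i\le M}$, and we square vectors entrywise.

Given all the $\zeta_i$, the matrix $P$ is fixed and the $w(\xi_i)$ are independent. Hence

$$\mathbb E\big[|Pw|^2\mid\zeta_1,\dots,\zeta_M\big]=|Pm|^2+\sum_{i,j}P_{ij}^2\operatorname{Var}(w(\xi_j)\mid\zeta_j).$$

Exchangeability then gives the exact identity

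$$\|w\|^2-\frac1M\mathbb E|Pw|^2=\mathcal V_{a_M}(w)+\mathcal N(m)-\int e_M\,m^2\,d\mu_2, \tag{4}$$

where

$$a_M(s)=1-\mathbb E\Big[\sum_iP_{i1}^2\,\Big|\,\zeta_1=s\Big],\qquad e_M(s)=\mathbb E\Big[\sum_iP_{i1}\,\Big|\,\zeta_1=s\Big]-1,$$

$$\mathcal N(m)=\mathbb E\big[(Pm^2)_1-(Pm)_1^2\big].$$

The form $\mathcal N$ is an expected variance, so $\sqrt{\mathcal N}$ is a seminorm.

**Lemma 3.** *The function $\psi$ is continuous, $\psi(t)=c_Jt+O(t^2)$ as $t\to0$, $\psi(t)\to1$ as $t\to\infty$, and $\psi(t)\asymp\min(t,1)$. Moreover:*

*(a) $a_M=\psi(\kappa\mu_2)+o(\bar\kappa)$ uniformly.*

*(b) $\sup|e_M|=o(\bar\kappa)$. If $\kappa$ is bounded, then $\sup|e_M|=O(\kappa^2\epsilon_2)$.*

*(c) $\mathcal N(m)\le C\bar\kappa\min\big(\|m\|_{L^2(\mu_2)}^2,\ \epsilon_2\operatorname{Lip}(m)^2\big)$.*

*Proof.* Put $L(\tau)=\int(1-e^{-\tau k_v})dv\le C\tau$. The identity $x^{-2}=\int_0^\infty\tau e^{-\tau x}d\tau$, the Laplace functional of the Poisson process, and Mecke's formula give

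$$1-\psi(t)=\int_0^\infty\tau e^{-\tau-tL(\tau)}\Big(1+t\int k_v^2e^{-\tau k_v}dv\Big)d\tau. \tag{5}$$

Thus $\psi$ is smooth on $[0,\infty)$, with $\psi(0)=0$ and

$$\psi'(0)=\int\Big(1-\frac{1+k_v^2}{(1+k_v)^2}\Big)dv=c_J.$$

The ratio in Definition 3 is at most $(1+\sum k_v)^{-1}$. Hence $\psi(t)>0$ for $t>0$, and $\psi(t)\to1$. This proves the claims about $\psi$.

Write $k=k_2(s,s')$, and let $W_n(s)$ be a sum of $n$ independent copies of $k_2(s,\zeta)$. Condition on $\zeta_1$ and on one further anchor. Using $\sum_iP_{i1}-1=\sum_{i\ne1}(P_{i1}-P_{1i})$ for the second formula, we obtain

$$1-a_M(s)=\mathbb E\frac1{(1+W_{M-1}(s))^2}+(M-1)\int\mathbb E\frac{k^2}{(1+k+W_{M-2}(s'))^2}\,d\mu_2(s'), \tag{6}$$

$$e_M(s)=(M-1)\int\Big(\mathbb E\frac{k}{1+k+W_{M-2}(s')}-\mathbb E\frac{k}{1+k+W_{M-2}(s)}\Big)d\mu_2(s'). \tag{7}$$

Bounding the variance by the second moment about $m(\zeta_1)$ gives

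$$\mathcal N(m)\le M\iint\mathbb E\frac{k}{1+W_{M-2}(s)}\,(m(s)-m(s'))^2d\mu_2d\mu_2 .$$

By Chernoff's bound, $\mathbb E(1+W_{M-2}(s))^{-1}\le C/(1+\kappa)$. Together with the zeroth and second moments of the kernel, this proves (c).

For (a) and (b), by passing to subsequences we may assume that $\kappa\to\infty$ or that $\kappa$ is bounded. Let $n\in\{M-1,M-2\}$.

*Case $\kappa\to\infty$.* We have $\mathbb EW_n(s)=(1+o(1))\pi^{d_2/2}\kappa\mu_2(s)$. A deviation larger than $\kappa^{2/3}$ has probability at most $2e^{-c\kappa^{1/3}}$. Hence, uniformly in $s$ and $k\in[0,1]$,

$$\mathbb E(1+k+W_n(s))^{-b}=(1+o(1))\big(\pi^{d_2/2}\kappa\mu_2(s)\big)^{-b},\qquad b=1,2 .$$

Substituting in (6) and (7) gives $a_M=1-O(1/\kappa)$ and $e_M=o(1)$.

*Case $\kappa$ bounded.* We have $\mathbb Ee^{-\tau W_n(s)}=(1-\Lambda_\tau(s))^n$, where $\Lambda_\tau(s)=\int(1-e^{-\tau k})d\mu_2(s')$. Lemma 1(a), with $B=2\tau$, gives

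$$M\Lambda_\tau(s)=\kappa\mu_2(s)L(\tau)+O(\tau\kappa\epsilon_2). \tag{8}$$

Since $|(1-\Lambda)^n-e^{-M\Lambda}|\le M\Lambda^2+2\Lambda$ on $[0,1]$, it follows that

$$(1-\Lambda_\tau(s))^n=e^{-\kappa\mu_2(s)L(\tau)}+o(\kappa)(1+\tau^2).$$

Insert the integral representation of $x^{-2}$ into (6), and apply Lemma 1(a) to the integral over $s'$. The result is (5) with $t=\kappa\mu_2(s)$, up to $o(\kappa)$. This proves (a).

Similarly, (7) becomes

$$e_M(s)=(M-1)\int_0^\infty e^{-\tau}\int ke^{-\tau k}\Big[(1-\Lambda_\tau(s'))^{M-2}-(1-\Lambda_\tau(s))^{M-2}\Big]d\mu_2(s')\,d\tau .$$

The first two derivatives of $(1-\Lambda)^{M-2}$ on $[0,1]$ are bounded by $M$ and $M^2$. By (8) and Taylor's formula, the bracket equals

$$b(s,\tau)\big(\mu_2(s')-\mu_2(s)\big)+O\big(\kappa(1+\tau^2)(\epsilon_2+|s-s'|^2)\big),\qquad |b(s,\tau)|\le C\kappa\tau .$$

The remainder contributes $O(\kappa^2\epsilon_2)$. So does the first term, by Lemma 1(a) with $B=2+\tau$ and $h=(\mu_2-\mu_2(s))\mu_2$, which vanishes at $s$. This proves (b). ∎

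The next lemma is needed only for Theorem 3.

**Lemma 4.** *Suppose that $\kappa\to0$.*

*(a) $\mathcal N(m)/(\kappa\epsilon_2)\to\mathcal E_2(m)$ for every smooth $m$.*

*(b) A bounded sequence $m_M$ in $L^2(\mu_2)$ with $\mathcal N(m_M)=O(\kappa\epsilon_2)$ is precompact. If it converges to $m$, then $m\in H^1$ and $\liminf\mathcal N(m_M)/(\kappa\epsilon_2)\ge\mathcal E_2(m)$.*

*Proof.* Define

$$\mathcal D(m)=\epsilon_2^{-d_2/2-1}\iint\frac{k}{(1+k)^2}(m(s)-m(s'))^2d\mu_2d\mu_2 .$$

We have $\mathcal N(m)=\mathbb E\sum_{j<l}P_{1j}P_{1l}(m_j-m_l)^2$. Since $\mathbb EW_{M-2}=O(\kappa)$, the terms with $j=1$ contribute $(1+o(1))\kappa\epsilon_2\mathcal D(m)$. For the other terms, use $P_{1j}\le k_2(\zeta_1,\zeta_j)$ and $(m_j-m_l)^2\le2(m_j-m_1)^2+2(m_l-m_1)^2$. They contribute $O(\kappa)\kappa\epsilon_2\mathcal D(m)$. Hence $\mathcal N=(1+o(1))\kappa\epsilon_2\mathcal D$, uniformly in $m$.

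For smooth $h$, Lemma 1(b) applied to $h\mu_2$ and to $\mu_2$ shows that the associated bilinear form satisfies

$$\mathcal D(m,h)=-c_D\int m\,\operatorname{div}(\mu_2^2\nabla h)\,dV+O(\epsilon_2)\|m\|_{L^2(\mu_2)} .$$

Taking $m=h$ gives (a).

Since $k/(1+k)^2\ge k/4$, the heat expansion used in Lemma 2 gives

$$\mathcal D(m)\ge c\,\epsilon_2^{-1}\langle m,(I-e^{\epsilon_2\Delta/4})m\rangle_{L^2(dV)}-o(1)\|m\|_{L^2(\mu_2)}^2 .$$

Precompactness and $m\in H^1$ follow as in Lemma 2(c). Finally, for smooth $h$,

$$\mathcal D(m_M)\ge2\mathcal D(m_M,h)-\mathcal D(h)\longrightarrow2\mathcal E_2(m,h)-\mathcal E_2(h).$$

Letting $h\to m$ in $H^1$ completes the proof. ∎

## B Concentration of the Composite Operator

The degrees of the second graph do not concentrate when $\kappa$ is bounded. We show that the composite operator concentrates nonetheless. The deterministic input is a form of the covering lemma from kernel regression (Devroye & Krzyżak, 1989).

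**Lemma 5.** *For every configuration of the $\zeta_i$, we have $P_{ij}\le1/2$ for $i\ne j$, $\sum_iP_{ij}\le C$, and $\|P\|\le C$.*

*Proof.* The first claim holds because $k_2\le1$, with equality on the diagonal. Partition $\mathbb R^{q_2}$ into congruent cubes of diameter $\sqrt{\epsilon_2}$. If a cube contains $n$ anchors, each of them has degree at least $n/e$. The cube therefore contributes at most $e\exp(-\operatorname{dist}(\zeta_j,\text{cube})^2/\epsilon_2)$ to $\sum_iP_{ij}$. These bounds have a sum bounded in terms of $q_2$ alone. Finally, $|Pw|^2\le\sum_i(Pw^2)_i\le C|w|^2$. ∎

In $L^2(\mu_1)$, define

$$A_j=\frac{K(\xi_j,\cdot)}{\rho(\xi_j)},\qquad B_i=\sum_jP_{ij}A_j,\qquad \mathcal S=\frac1M\sum_{i=1}^MB_i\otimes B_i,\qquad \bar{\mathcal S}=\mathbb E\mathcal S .$$

Then $\langle A_j,u\rangle=Tu(\xi_j)$ and $\|A_j\|^2,\|B_i\|^2\le CD$. Put

$$\delta=\sqrt{\frac{D\log M}{M}},\qquad \delta'=\delta\sqrt{\min(1+\kappa,\log M)} .$$

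By (1), $\delta=o(\epsilon_1)$, so $\delta'=o(\epsilon_1)$ when $\kappa$ is bounded. In all cases $\delta'\to0$, as one sees by considering $\epsilon_1\le1/\log M$ and $\epsilon_1>1/\log M$ separately.

**Lemma 6.** *$\|\mathcal S-\bar{\mathcal S}\|=O_P(\delta')$.*

*Proof.* We use Theorem 4.2 of Paulin et al. (2016). Let $\mathcal Y$ be a bounded self-adjoint matrix function of independent variables. Let $\mathcal Y^{(j)}$ be obtained by resampling the $j$-th variable, and let $\mathbb E'$ average over the resampled variable. Then, for Schatten norms and integers $p\ge1$,

$$\big(\mathbb E\|\mathcal Y-\mathbb E\mathcal Y\|_{2p}^{2p}\big)^{1/2p}\le\sqrt{2(2p-1)}\,\big(\mathbb E\|\mathcal U\|_p^p\big)^{1/2p},\qquad 
\mathcal U=\frac12\sum_j\mathbb E'(\mathcal Y-\mathcal Y^{(j)})^2 . \tag{9}$$

The inequality is dimension-free, and extends to our operators by finite-dimensional compression. Take $p=\lceil\log M\rceil$. Since eventually $D\le M$, a positive operator $A$ with trace at most $CD$ satisfies $\|A\|_p\le C(1+\|A\|)$.

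*Step 1: independent sums.* Let $\hat\Sigma$ be the average of $n\ge M$ independent copies of $F\otimes F$, where $F$ is a random Hilbert space vector. Suppose that $\|F\|^2\le CD$ and that $\Sigma=\mathbb E\,F\otimes F$ has bounded norm. Then $\mathcal U\preceq(CD/n)(\Sigma+\hat\Sigma)$. By (9), the quantity $y=(\mathbb E\|\hat\Sigma-\Sigma\|^{2p})^{1/2p}$ satisfies $y\le C\delta\sqrt{1+y}$. Thus

$$\big(\mathbb E\|\hat\Sigma-\Sigma\|^{2p}\big)^{1/2p}\le C\delta. \tag{10}$$

For the rest of this proof, take $\hat\Sigma=M^{-1}\sum_jA_j\otimes A_j$, so that $\Sigma=T^*T$.

*Step 2: deleting an anchor.* Let $B_i^{-j}$ and $\mathcal S^{-j}$ be built without anchor $j$, keeping the factor $1/M$. For $i\ne j$,

$$B_i-B_i^{-j}=P_{ij}(A_j-B_i^{-j}).$$

Fix $u$, and put $w=Tu$ and $z_i=\langle B_i^{-j},u\rangle$. Then

$$\big\|(B_i\otimes B_i-B_i^{-j}\otimes B_i^{-j})u\big\|\le C\sqrt D\,P_{ij}(|w_j|+|z_i|).$$

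Jensen's inequality and $P_{ij}\le1/2$ give $z_i^2\le2(Pw^2)_i$. Sum over $i\ne j$, add the term $B_j\otimes B_j$, and apply Cauchy–Schwarz with Lemma 5. This gives

$$\|(\mathcal S-\mathcal S^{-j})u\|^2\le\frac{CD}{M^2}\Big[w_j^2+\sum_{l\ne j}P_{jl}w_l^2+\sum_{i\ne j}P_{ij}(Pw^2)_i\Big]. \tag{11}$$

By Lemma 5, the sum of (11) over $j$ is at most $(CD/M)\langle u,\hat\Sigma u\rangle$.

*Step 3: inserting the resampled anchor.* Let $P'$ be the matrix obtained after anchor $j$ is replaced by $(\xi_j',\zeta_j')$. The $z_i$ are unchanged, so the same argument gives

$$\|(\mathcal S^{(j)}-\mathcal S^{-j})u\|^2\le\frac{CD}{M^2}\Big[w(\xi_j')^2+\sum_{l\ne j}P'_{jl}w_l^2+\sum_{i\ne j}P'_{ij}(Pw^2)_i\Big].$$

Put $W_*=\min_{s\in\mathcal M^{(2)}}\sum_{l=1}^Mk_2(s,\zeta_l)$ and $\Gamma=1+\kappa/(1+W_*)$. Every degree in the resampled graph is at least $\max(1,W_*-1)\ge(1+W_*)/3$. Hence $\mathbb E'P'_{jl}$ and $\mathbb E'P'_{ij}$ are at most $C\Gamma/M$ for $i,l\ne j$. Summing over $j$ and combining with Step 2, we find that for $\mathcal Y=\mathcal S$,

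$$\mathcal U\preceq\frac{CD}M\big(\Sigma+\Gamma\hat\Sigma\big).$$

*Step 4: moments.* We always have $\Gamma\le1+\kappa$. If $\kappa\ge1$, cover $\mathcal M^{(2)}$ by at most $CM$ balls of radius $\sqrt{\epsilon_2}$ centered on it. Outside an event of probability $CMe^{-c\kappa}$, each ball contains at least $c\kappa$ anchors, and then $\Gamma\le C$. Thus

$$\mathbb E\Gamma^{2p}\le C^{2p}+CM(1+\kappa)^{2p}e^{-c\kappa}\le(Cp)^{2p}.$$

By (10) and Cauchy–Schwarz, $(\mathbb E\|\mathcal U\|_p^p)^{1/p}\le(CD/M)\min(1+\kappa,\log M)$. Now apply (9). ∎

**Lemma 7.** *Let $\bar\theta_j$ be the decreasing eigenvalues of $\bar{\mathcal S}$. Then $\theta_j=\bar\theta_j+O_P(\delta')$. If $\bar\theta_r$ is bounded away from zero, then for $i,j\le r$,*

$$\langle\hat u_i,\hat u_j\rangle=\mathbf 1_{\{i=j\}}+O_P(\delta),\qquad \|\bar{\mathcal S}\hat u_j-\theta_j\hat u_j\|=O_P(\delta').$$

*In that case, the $L^2(\mu_1)$ norm of $\hat u_j-\phi$ and its empirical norm on $\xi_1,\dots,\xi_N$ differ by $o_P(1)$, uniformly over unit $\phi$ in any fixed finite-dimensional subspace.*

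*Proof.* Let $\mathcal K$ be the reproducing kernel Hilbert space of $K$, and let $\iota:\mathcal K\to L^2(\mu_1)$ be the inclusion. Then $\|\iota\|^2\le\sup\rho\le C$. For $n\in\{M,N\}$, let $\iota_n:\mathcal K\to\mathbb R^n$ evaluate at $\xi_1,\dots,\xi_n$, where $\mathbb R^n$ carries the inner product $n^{-1}x^\top y$. Applying (10) to $F=K(\xi,\cdot)\in\mathcal K$ gives

$$\|\iota_n^*\iota_n-\iota^*\iota\|=O_P(\delta). \tag{12}$$

Let $R$ and $\hat R$ be the $M\times M$ diagonal matrices with entries $\rho(\xi_l)$ and $N^{-1}\sum_{i\le N}K(\xi_i,\xi_l)$. Given $\xi_l$, the summands with $i\ne l$ are independent, bounded by $D$, and of variance at most $CD$. The term $i=l$ contributes $D/N$. Bernstein's inequality and a union bound give $\|\hat R-R\|=O_P(\delta)$.

Put $\mathcal G=\iota_M^*R^{-1}P^\top PR^{-1}\iota_M$, and define $\hat{\mathcal G}$ with $\hat R$ in place of $R$. By Lemma 5, both have norm $O_P(1)$, and they differ by $O_P(\delta)$. Directly from the definitions,

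$$\mathcal S=\iota\mathcal G\iota^*,\qquad \frac NM(\boldsymbol Q_1^+\widetilde{\boldsymbol Q}_2)(\boldsymbol Q_1^+\widetilde{\boldsymbol Q}_2)^\top=\iota_N\hat{\mathcal G}\iota_N^* .$$

The nonzero $\theta_j$ are therefore the nonzero eigenvalues of $\hat{\mathcal G}^{1/2}\iota_N^*\iota_N\hat{\mathcal G}^{1/2}$. By (12) and Weyl's inequality, the $\theta_j$ are within $O_P(\delta)$ of the eigenvalues of $\iota\hat{\mathcal G}\iota^*$. Lemma 6 now gives the first claim.

Next, $\hat u_j=\theta_j^{-1}\hat{\mathcal G}\iota_N^*(\sqrt N\boldsymbol u_j)$. Hence $\|\hat u_j\|_{\mathcal K}=O_P(1)$ and $\hat{\mathcal G}\iota_N^*\iota_N\hat u_j=\theta_j\hat u_j$. The two displayed estimates in the lemma follow from (12) and Lemma 6.

For the last claim, first let $\phi$ be continuous. The function $h=\iota^*(\phi/\mu_1)$ is bounded in $\mathcal K$ and tends to $\phi$ uniformly, so we may apply (12) to $\hat u_j-h$. In general, approximate a basis of the subspace by continuous functions in $L^2(\mu_1)$, and apply the law of large numbers to the errors. ∎

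## C Main Theorem Proofs

Let $\mathcal Q_M(u)=\langle u,(I-\bar{\mathcal S})u\rangle$, so that $\lambda_j(\mathcal Q_M)=1-\bar\theta_j$. By (4), with $m=\mathbb E[Tu(\xi)\mid\zeta=\cdot\,]$,

$$\mathcal Q_M(u)=\|u\|^2-\|Tu\|^2+\mathcal V_{a_M}(Tu)+\mathcal N(m)-\int e_Mm^2d\mu_2 . \tag{13}$$

Lemmas 2 and 3 give, for large $M$ and all $u$,

$$\tfrac12\mathcal H(u)+c\bar\kappa\,\mathcal V_1(Tu)+\mathcal N(m)\le\mathcal Q_M(u)+C\big(\epsilon_1+\sup|e_M|\big)\|u\|^2 . \tag{14}$$

**Lemma 8.** *Let $\delta'=o(\alpha)$, and suppose that either $\alpha\to0$, or $\alpha=1$ and $\mathcal Q\le\|\cdot\|^2$. Assume that*

*(i) $\mathcal Q_M(u)/\alpha\to\mathcal Q(u)$ for all $u$ in a form core of $\mathcal Q$;*

*(ii) $\liminf\lambda_j(\mathcal Q_M)/\alpha\ge\lambda_j(\mathcal Q)$ for all $j$.*

*Then ADM+ converges to $\mathcal Q$ at scale $\alpha$. Given (i), condition (ii) follows from*

*(ii′) along any subsequence, unit vectors $u_M$ with $\mathcal Q_M(u_M)\le C\alpha$ are precompact, and if they converge to $u$, then $u$ is in the domain of $\mathcal Q$ and $\mathcal Q(u)\le\liminf\mathcal Q_M(u_M)/\alpha$.*

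*Proof.* By polarization, the convergence in (i) is uniform on the unit sphere of each finite-dimensional subspace of the core. The min–max principle gives $\limsup\lambda_j(\mathcal Q_M)/\alpha\le\lambda_j(\mathcal Q)$.

Under (ii′), take a subsequence attaining the lower limit in (ii) along which the first $j$ eigenfunctions of $\mathcal Q_M$ converge. Their limits are orthonormal, and $\mathcal Q$ is at most that lower limit on the unit sphere of their span. This proves (ii). Convergence of $(1-\theta_j)/\alpha$ then follows from Lemma 7.

Suppose that $\lambda_r(\mathcal Q)<\lambda_{r+1}(\mathcal Q)$. Let $\Pi_M$ project onto the first $r$ eigenfunctions of $\mathcal Q_M$. For orthonormal $h_1,\dots,h_r$, the spectral theorem gives

$$\big(\lambda_{r+1}(\mathcal Q_M)-\lambda_r(\mathcal Q_M)\big)\sum_{i\le r}\|(I-\Pi_M)h_i\|^2\le\sum_{i\le r}\big(\mathcal Q_M(h_i)-\lambda_i(\mathcal Q_M)\big).$$

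Divide by $\alpha$, and choose the $h_i$ in the core, arbitrarily close in form norm to an eigenbasis of $U_r$. It follows that $\Pi_M$ converges in norm to the projection onto $U_r$.

In both cases for $\alpha$, the value $\bar\theta_r$ is bounded away from zero. The residuals in Lemma 7 are $o_P(\alpha)$, while the spectral gap is at least $c\alpha$. Hence $\|(I-\Pi_M)\hat u_j\|=o_P(1)$ for $j\le r$. Project the $\hat u_j$ onto $U_r$ and orthonormalize them to obtain the $\phi_j$. Lemma 7 gives both limits in part 2 of Definition 1. ∎

**Proof of Theorem 1.** In each regime, $\delta'=o(\alpha)$. Fix $u\in H^1$. Since $Tu\to u$, the functions $m$ in (13) converge in $L^2(\mu_2)$. Approximating their limit by Lipschitz functions and using Lemma 3(c), we get $\mathcal N(m)=o(\bar\kappa)$. By Lemmas 2 and 3,

$$\mathcal Q_M(u)=\epsilon_1\mathcal E_1(u)+\mathcal V_{\psi(\kappa\mu_2)}(u)+o(\epsilon_1+\bar\kappa).$$

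This is condition (i) in all three regimes, with core $H^1$.

In regime (a), we check (ii′). Here $\sup|e_M|=o(\epsilon_1)$, so (14) gives $\mathcal H(u_M)=O(\epsilon_1)$, and Lemma 2(c) applies. If $u_M\to u$, then $Tu_M\to u$. Since $a_M/\epsilon_1\to\gamma c_J\mu_2$ uniformly,

$$\mathcal V_{a_M}(Tu_M)/\epsilon_1\to\gamma c_J\mathcal V_{\mu_2}(u).$$

Dropping $\mathcal N\ge0$ in (13) and using Lemma 2(c) gives the required lower bound.

In regimes (b) and (c), we check (ii). Put $a=\psi(\kappa\mu_2)$. Since $0\le a\le1$, we have $0\preceq\mathcal J_a\preceq I$. By (13) and Lemma 3,

$$\bar{\mathcal S}\preceq T^*(I-\mathcal J_a)T+o(\bar\kappa)I .$$

The max–min principle and $\|T\|^2\le1+C\epsilon_1$ give

$$\bar\theta_j\le(1+C\epsilon_1)\big(1-\lambda_j(\mathcal V_a)\big)+o(\bar\kappa).$$

Here $\epsilon_1=o(\alpha)$ and $\bar\kappa\asymp\alpha$. Moreover, $a/\alpha$ converges uniformly to $c_J\mu_2$ in (b) and to $\psi(\kappa_0\mu_2)$ in (c). This proves (ii). ∎

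**Proof of Theorem 2.** Conditioning on $\zeta$ is the same as conditioning on $(X,Z)$. The density of $Y$ given $(X,Z)$ is at least a constant times its density given $X$. Since a variance is a minimum of second moments,

$$c\operatorname{leak}(u)\le\mathcal V_1(u)\le\operatorname{leak}(u). \tag{15}$$

Suppose that $\kappa/\epsilon_1\to\infty$. It suffices to treat subsequences in regime (b) or (c). The limit form is nonnegative and vanishes on the infinite-dimensional space of functions of $X$, so all its min–max values are zero. By Theorem 1 and Lemma 7, $\mathcal Q_M(\hat u_j)=o_P(\bar\kappa)$. Then (14) shows that $\mathcal H(\hat u_j)$ and $\mathcal V_1(T\hat u_j)$ tend to zero in probability. By (3) and (15), so does $\operatorname{leak}(\hat u_j)$.

Otherwise, some subsequence lies in regime (a). The limit form then has compact resolvent, so there are infinitely many gaps, and the spaces $U_r$ have dense union in $L^2(\mu_1)$. At a gap, $\sum_{j\le r}\operatorname{leak}(\hat u_j)$ converges to the trace of $\operatorname{leak}$ on $U_r$. Since $\operatorname{leak}$ is the form of a projection of infinite rank, this trace exceeds $2$ for large $r$. As $\operatorname{leak}(\hat u_1)\le1+o_P(1)$, the leaks with $j\ge2$ cannot all tend to zero.

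For the last claim, apply Definition 1 at the gaps adjacent to $\lambda_j$. This shows that $\hat u_j$ approaches the unit sphere of the corresponding finite-dimensional eigenspace. If an element $\phi$ of that sphere had zero leak, then $\mathcal J_{\mu_2}\phi=0$, and $\phi$ would be an eigenfunction of $\mathcal E_1$ depending on $X$ alone. Hence the leak has a positive minimum on the sphere. ∎

**Proof of Theorem 3.** Let $\alpha=\epsilon_1+\kappa\epsilon_2$. Then $\delta'=o(\alpha)$ and $\alpha=o(\kappa)$. By Lemma 3(b), $\sup|e_M|=o(\alpha)$.

For (i), let $u$ be a smooth function of $X$, and let $m_0$ be the same function on the second view. By Lemma 1, $Tu=u+O(\epsilon_1)$ uniformly, so $m=m_0+O(\epsilon_1)$. By Lemma 3, both $\mathcal V_{a_M}(Tu)$ and $\mathcal N(m-m_0)$ are $O(\kappa\epsilon_1^2)=o(\alpha)$. Lemmas 2(b) and 4(a) now give

$$\mathcal Q_M(u)=\epsilon_1\mathcal E_1(u)+\kappa\epsilon_2\,\mathcal E_2(m_0)+o(\alpha).$$

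For (ii′), let $u_M$ be unit vectors with $\mathcal Q_M(u_M)\le C\alpha$, and let $m_M$ be the conditional means in (13). By (14),

$$\mathcal H(u_M)+\kappa\mathcal V_1(Tu_M)+\mathcal N(m_M)=O(\alpha).$$

Together with (3), this gives $\mathbb E(u_M(\xi)-m_M(\zeta))^2\to0$. If $\beta<1$, then $u_M$ is precompact by Lemma 2(c). If $\beta>0$, then $m_M$ is precompact by Lemma 4(b). In either case, both sequences are precompact.

Any pair of limits satisfies $u(\xi)=m(\zeta)$ almost surely, so $u$ is a function of $X$ by (15). It lies in $H^1(\mathcal M_X)$ by whichever of the two lemmas applies. The lower bounds in these lemmas, inserted in (13), give

$$\liminf\mathcal Q_M(u_M)/\alpha\ge(1-\beta)\mathcal E_1(u)+\beta\mathcal E_2(m).$$

At the endpoint $\beta=0$ we use only $\mathcal N\ge0$ for the second view. At $\beta=1$ we use only $\|u_M\|^2-\|Tu_M\|^2\ge-C\epsilon_1$ for the first. Lemma 8 completes the proof. ∎

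**Proof of Corollary 1.** The limit operator in Theorem 1(a) is

$$-\tfrac12\Delta+b\,\big(I-\mathbb E[\,\cdot\mid X]\big),\qquad b=\frac{\gamma c_J}{\operatorname{vol}(\mathcal M^{(2)})}.$$

On functions of $X$, its eigenvalues are $\lambda_i^X/2$. On their orthogonal complement, they are $(\lambda_i^X+\lambda_l^Y)/2+b$ with $l\ge2$, and the smallest of these is $\lambda_*=\lambda_2^Y/2+b$.

The condition $\gamma>\gamma_r$ is equivalent to $\lambda_*>\lambda_{r+1}^X/2$. In that case, all eigenspaces up to the $(r+1)$-th eigenvalue consist of functions of $X$, and Theorem 1 gives the first claim.

If $\gamma<\gamma_r$, the span of the eigenspaces up to $\lambda_*$ contains an $n$-dimensional space of functions of $X$, with $n\le r$, and a nonzero complement orthogonal to all functions of $X$. Any $n+1$ orthonormal functions in this span have total leak at least one. Apply this to the functions $\phi_1,\dots,\phi_{n+1}$ of Definition 1, and note that $\hat u_1$ approaches a constant.

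For circles, the same list of eigenvalues identifies the second eigenspace as the span of $\cos X,\sin X$ when $\gamma>\gamma_2$, and of $\cos Y,\sin Y$ when $\gamma<\gamma_2$. ∎
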